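# Stable Roommates by One Linear Program of Linear Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abeledo and Blum solve a stable roommates problem on a graph $(V,E)$ by a sequence of at most $2|E|+1$ linear programs. We show that one linear program suffices, with no rounding. The program is read directly from the preference lists and has $O(|E|)$ variables, constraints, and nonzero coefficients, with integer data of magnitude $O(|E|^2)$. If a stable matching exists, every optimal solution contains the incidence vector of one. It follows that there is a linear system of the same size that is feasible exactly when a stable matching exists. Both results extend to super-stability with ties and vertex capacities at most $b$, with size $O(|E|\log 2b)$. For strong stability, the same program is followed by one degree-constrained subgraph computation.

## 1. INTRODUCTION

In the *stable roommates problem*, each vertex of a graph $G=(V,E)$ ranks its neighbors. One seeks a matching in which no two adjacent vertices would both rather be matched to each other. Gale and Shapley [9] showed that such a matching always exists in a bipartite graph but may fail to exist otherwise. Irving [14] gave a combinatorial polynomial algorithm for the problem.

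For bipartite graphs, the stable matchings are the extreme points of a simple polytope (Vande Vate [24], Rothblum [20]), so one linear program finds one. For general graphs the same inequalities define the *fractional stable matching polytope*. It can have fractional extreme points, and it is nonempty even when no stable matching exists (Abeledo and Rothblum [2]). Abeledo and Blum [1, Theorem 4.3] nevertheless solved the problem with at most $2|E|+1$ adaptively chosen linear programs over faces of this polytope.

Their result has since been advanced in two directions. Teo and Sethuraman [23] added an exponential family of odd cycle inequalities. For complete graphs they obtained a system that is feasible exactly when a stable matching exists, and whose solutions can be rounded to stable matchings. Kamiyama treated preferences with ties. He extended the system of [23] to super-stability [16], and he extended the method of [1] to strong stability [17], using $O(|E|)$ linear programs that each contain the odd set inequalities of the matching polytope.

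Here we show that **a single linear program of size $O(|E|)$ returns a stable matching whenever one exists**. It needs neither odd cycle inequalities nor rounding. Its variables are a fractional stable matching, a nonnegative multiple of a second one, and auxiliary variables for the objective. The objective drives the second point into the relative interior and draws the first point toward it. By duality we also obtain a system of size $O(|E|)$ that is feasible exactly when a stable matching exists, in place of the exponential systems of [16, 23].

We prove these results for super-stability with ties and vertex capacities $b_v$. The size is then $O(\sum_v d_v\log 2b_v)$, where $d_v$ is the degree of $v$. For strong stability, and for Kamiyama's common generalization of the two notions [15], the same program leaves one degree-constrained subgraph problem to be solved. A step of this kind is natural, since strong stability contains the perfect matching problem.

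The improvement is in the number and size of the linear programs. We do not claim a better running time than that of the combinatorial algorithms. Nor do we optimize over stable matchings, which is NP-hard [6]. Programs of polynomial size can also be obtained by simulating a polynomial algorithm [4]; ours is written down from the preference lists and simulates none.

Several ingredients come from earlier work. Representing a fractional matching by subintervals of $[0,1]$ and cutting at $\frac12$ is due to Teo and Sethuraman [23]. Lemma 3.2 extends the self-duality argument of [2, 19]. Corollary 3.4 is a polyhedral counterpart of the known description of stable roommates by 2-satisfiability [6, 11, 22]. Reaching a relative interior point by scaling is an idea of Freund, Roundy, and Todd [8]. Linear programming solutions that avoid the value $\frac12$ are used for constraint satisfaction in [5], and half-integrality for systems with two variables per inequality is studied in [13]. Feder, Megiddo, and Plotkin [7] applied interior point methods to stable matching in order to obtain a parallel algorithm. For general background, see Gusfield and Irving [12].

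## 2. PRELIMINARIES

### 2.1. *Graphs and Matchings*

Let $G=(V,E)$ be a finite graph without loops or isolated vertices. Let $\delta(v)$ be the set of edges at $v$, and let $d_v=|\delta(v)|$. Each vertex has an integer *capacity* $b_v$ with $1\le b_v\le d_v$. A *matching* is a set $\mu\subseteq E$ with $|\mu\cap\delta(v)|\le b_v$ for all $v$, and $\chi^\mu$ is its incidence vector. We write $x(F)=\sum_{e\in F}x_e$ and $a^+=\max\{a,0\}$, and we put $\operatorname{sign}0=0$. Real functions are applied to vectors entrywise.

The *degree-constrained subgraph problem* asks for a vector $x\in\{0,1\}^E$ satisfying given integer lower and upper bounds on each $x_e$ and each $x(\delta(v))$. It is solvable in polynomial time. On a bipartite graph its matrix is totally unimodular, so a solution in $[0,1]^E$ implies an integral one [21].

The *size* of a linear program or system is its total number of variables, constraints, and nonzero coefficients.

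### 2.2. *The Stable Matching Problem*

The preferences of $v$ are given by a surjective *rank function* $r_v:\delta(v)\to\{1,\dots,K_v\}$. Smaller ranks are better, and equal ranks are ties. The *cutoff* $p_v(\mu)$ is the largest rank in $\mu\cap\delta(v)$ if this set has $b_v$ elements, and is $\infty$ otherwise.

A set $E_1\subseteq E$ is also given. An edge $e=uv\notin\mu$ *blocks* $\mu$ if

$$r_u(e)\le p_u(\mu)\quad\text{and}\quad r_v(e)\le p_v(\mu),$$

and either $e\in E_1$ or at least one of these inequalities is strict. A matching with no blocking edge is *stable*. This is *super-stability* when $E_1=E$ and *strong stability* when $E_1=\varnothing$. In general it is the capacitated form of the non-uniform stability of [15].

Without ties the choice of $E_1$ is immaterial, and we then take $E_1=E$. The setting of [1], with no ties and all $b_v=1$, is called the *classical case*.

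## 3. FRACTIONAL STABLE MATCHINGS

### 3.1. *Basic Definitions and Results*

Besides the edge variables $x_e$, we use variables $c_{v,k}$ for $0\le k\le K_v+1$ and $w_{v,e}$ for $e\in\delta(v)$. We call these additional variables *thresholds*, and we abbreviate

$$s_{v,e}=c_{v,r_v(e)-1},\qquad t_{v,e}=c_{v,r_v(e)}.$$

Let $R$ be the set of points $q=(x,c,w)$ satisfying

$$c_{v,0}=0,\quad c_{v,K_v+1}=1,\quad x(\delta(v))\le b_v\qquad(v\in V),\tag{1}$$

$$s_{v,e}\le w_{v,e}-x_e\le t_{v,e}\le w_{v,e}\le1\qquad(v\in V,\ e\in\delta(v)),\tag{2}$$

$$\sum_{e\in\delta(v):\,r_v(e)\le k}\bigl(x_e-(w_{v,e}-c_{v,k})^+\bigr)\ge b_vc_{v,k}\qquad(v\in V,\ 0\le k\le K_v),\tag{3}$$

$$s_{u,e}+w_{v,e}\ge1,\quad s_{v,e}+w_{u,e}\ge1\qquad(e=uv\in E),\tag{4}$$

$$x_e+s_{u,e}+s_{v,e}\ge1\qquad(e=uv\in E_1),\tag{5}$$

$$w_{v,e}=t_{v,e}\qquad(b_v=1,\ e\in\delta(v)).\tag{6}$$

By (1) and (2), $c_{v,k}$ is nondecreasing in $k$ and all variables lie in $[0,1]$. The left side of (3) is concave and piecewise linear, so $R$ is a polytope.

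In the classical case, (2), (3), and (6) force $c_{v,k}$, for $k\le K_v$, to be the sum of $x$ over the $k$ best edges at $v$. Both (4) and (5) then become the usual stability constraints. Thus $R$ is the fractional stable matching polytope of [1, 2], written with partial sums.

For a matching $\mu$, define $q(\mu)$ as follows. Put $x=\chi^\mu$ and $c_{v,K_v+1}=1$. For $k\le K_v$, put $c_{v,k}=1$ if $p_v(\mu)\le k$, and $c_{v,k}=0$ otherwise. Finally, put $w_{v,e}=\max\{x_e,t_{v,e}\}$.

**Lemma 3.1.** *If $\mu$ is stable, then $q(\mu)\in R$. Conversely, if $(x,c,w)\in R$ and $x$ is integral, then $x$ is the incidence vector of a stable matching.*

*Proof.* For every matching $\mu$, the point $q(\mu)$ satisfies (1), (2), and (6) by its definition. Both sides of (3) equal $b_v$ if $c_{v,k}=1$, and both equal $0$ otherwise.

At $q(\mu)$, the inequality $s_{u,e}+w_{v,e}\ge1$ fails exactly when $e\notin\mu$, $r_u(e)\le p_u(\mu)$, and $r_v(e)<p_v(\mu)$. Inequality (5) fails exactly when $e\notin\mu$ and both ranks are at most the cutoffs. So $q(\mu)$ satisfies (4) and (5) if and only if $\mu$ is stable.

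Now let $q=(\chi^\mu,c,w)\in R$. By (1), $\mu$ is a matching. By (2), $w_{v,e}=1$ for $e\in\mu$ and $w_{v,e}=t_{v,e}$ for $e\notin\mu$. The left side of (3) is therefore $c_{v,k}$ times the number of edges of $\mu\cap\delta(v)$ of rank at most $k$. Hence, for $k\le K_v$, $c_{v,k}>0$ implies $p_v(\mu)\le k$. It follows that $q\le q(\mu)$, so $q(\mu)$ satisfies (4) and (5). ∎

The next lemma says that, at each vertex, suitably weighted intervals $[s_{v,e},w_{v,e})$ cover $[0,1)$ evenly.

**Lemma 3.2.** *Let $q\in R$. Put $h_e=x_e/(w_{v,e}-s_{v,e})\in(0,1]$ if $x_e>0$, and $h_e=0$ otherwise.*

(a) *If $x_e>0$, both inequalities (4) are tight. In particular, $h_e$ does not depend on the choice of the end $v$.*

(b) *If $h_e<1$, then $w_{v,e}=t_{v,e}$ at both ends of $e$. If $e\in E_1$, then $h_e\in\{0,1\}$.*

(c) *For all $v\in V$ and $\theta\in[0,1)$,*

$$\sum\{h_e:\ e\in\delta(v),\ s_{v,e}\le\theta<w_{v,e}\}=x(\delta(v)).$$

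*This number equals $b_v$ if $c_{v,K_v}>0$.*

(d) *Each $w_{v,e}$ equals $c_{v,j}$ for some $j$ with $r_v(e)\le j\le K_v+1$.*

*Proof.* Fix $v$ and omit it from the notation. Call the intervals $[c_{k-1},c_k)$, $1\le k\le K+1$, the *cells*. Define a density $\rho_e$ on $[0,1)$ by

$$\rho_e=\frac{t_e-w_e+x_e}{t_e-s_e}\ \text{ on }[s_e,t_e),\qquad \rho_e=1\ \text{ on }[t_e,w_e),$$

and $\rho_e=0$ elsewhere. Direct calculation and (2) give $\int\rho_e=x_e$ and

$$\int_0^12\theta\rho_e(\theta)\,d\theta-x_e(s_e+w_e)=(w_e-t_e)(w_e-s_e-x_e)\ge0.\tag{7}$$

Let $N=\sum_{e\in\delta(v)}\rho_e$ and $\Phi(\theta)=\int_0^\theta N$, so that $\Phi(1)=x(\delta(v))$. For $k\le K$, the left side of (3) is $\Phi(c_k)$. Hence $\Phi(c_k)\ge bc_k\ge c_k\Phi(1)$.

Every $\rho_e$ is nonincreasing on every cell, so $\Phi$ is concave on every cell. Consequently $\Phi(\theta)\ge\theta\Phi(1)$ on $[0,1]$, and

$$\int_0^12\theta N(\theta)\,d\theta=2\Phi(1)-2\int_0^1\Phi\le\Phi(1).\tag{8}$$

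Using (4) for the first inequality below, and (7) and (8) for the second, we obtain

$$2x(E)\le\sum_{v\in V}\sum_{e\in\delta(v)}x_e(s_{v,e}+w_{v,e})\le\sum_{v\in V}x(\delta(v))=2x(E).$$

So equality holds throughout, and (a) follows.

Equality in (7) gives the first part of (b) when $x_e>0$, and (2) gives it when $x_e=0$. If $e=uv\in E_1$ and $x_e>0$, then (5) and (a) give $x_e\ge w_{v,e}-s_{v,e}$, so $h_e=1$. In all cases, $\rho_e=h_e$ throughout $[s_e,w_e)$.

Equality in (8) gives $\Phi(\theta)=\theta\Phi(1)$. The right-continuous step function $N$ is therefore constant. Together with $\Phi(c_K)\ge bc_K$ and (1), this proves (c).

Finally, suppose that $w_e$ is interior to a cell. Then $w_e>t_e$, so $\rho_e$ drops by $1$ at $w_e$, while no density rises there. This contradicts (c), and (d) follows. ∎

### 3.2. *The Cone of Thresholds*

For the rest of Section 3 assume that $R\neq\varnothing$. Fix a point $q^*$ in the relative interior of $R$, and let $h^*$ be its vector from Lemma 3.2. This point is used only in the proofs.

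An affine function that is nonnegative on $R$ and zero at $q^*$ is zero on all of $R$. Hence the following identities hold throughout $R$, at both ends of $e=uv$:

$$\begin{aligned}x_e&=0&&\text{if }h^*_e=0,&\qquad x_e&=w_{v,e}-s_{v,e}&&\text{if }h^*_e=1,\\ w_{v,e}&=t_{v,e}&&\text{if }h^*_e<1,& s_{u,e}+w_{v,e}&=1&&\text{if }h^*_e>0.\end{aligned}\tag{9}$$

A convex set covered by finitely many hyperplanes lies in one of them. So, by Lemma 3.2(d), there is a least index $j(v,e)\ge r_v(e)$ such that $w_{v,e}=c_{v,j(v,e)}$ throughout $R$. It equals $r_v(e)$ if $h_e^*<1$ or $b_v=1$.

List the thresholds as $\alpha_1,\dots,\alpha_n$, where $n\le8|E|$. The *slacks* are the following affine functions:

- $c_{v,k}-c_{v,k-1}$, for $v\in V$ and $1\le k\le K_v+1$;
- the left side minus the right side of each inequality (4) and (5).

A slack is *null* if it vanishes on all of $R$. By Lemma 3.2(b) and (9), every slack agrees on $R$ with an expression $\alpha_i-\alpha_j$ or $\alpha_i+\alpha_j-1$. For (5), this expression is obtained by substituting for $x_e$ from (9). We call it the *two-term form* of the slack.

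**Lemma 3.3.** *An assignment of values to the thresholds extends to a point of $R$ if and only if*

(i) *$c_{v,0}=0$, $c_{v,K_v+1}=1$, and $w_{v,e}=c_{v,j(v,e)}$ for all $v$ and $e\in\delta(v)$, and*

(ii) *all two-term forms are nonnegative, and those of null slacks are zero.*

*In that case one extension is given by $x_e=h_e^*(w_{v,e}-s_{v,e})$.*

*Proof.* Necessity is clear. Assume (i) and (ii). If $h_e^*>0$, both slacks (4) of $e$ are null, so the formula for $x_e$ gives the same value at both ends.

If $h_e^*=1$, then $w_{v,e}-x_e=s_{v,e}$. If $h_e^*<1$, then $w_{v,e}=t_{v,e}$. In either case (2) holds. Conditions (4), (5), and (6) follow from (i) and (ii).

It remains to check (1) and (3) at a vertex $v$. The density $\rho_e$ of the new point equals $h_e^*$ on the cells with indices $r_v(e),\dots,j(v,e)$, and is zero elsewhere. The same is true for $q^*$. By (ii), a cell that is nonempty for the new point is also nonempty for $q^*$. Lemma 3.2(c), applied to $q^*$, now shows that the new densities sum to $x^*(\delta(v))$ everywhere on $[0,1)$.

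Therefore $x(\delta(v))=x^*(\delta(v))\le b_v$, and the left side of (3) is $x^*(\delta(v))\,c_{v,k}$. If $c_{v,k}>0$ with $k\le K_v$, then $c^*_{v,k}>0$, and so $x^*(\delta(v))=b_v$. This proves (3). ∎

Center the thresholds by putting $\xi_i(q)=2\alpha_i(q)-1$, and define

$$C_1=\{\xi(q):q\in R\},\qquad C=\{\tau\xi:\xi\in C_1,\ \tau\ge0\}.$$

For a slack $\sigma$, put $\hat\sigma(g)=g_i-g_j$ or $\hat\sigma(g)=g_i+g_j$, according to its two-term form. Then $\hat\sigma(\tau\xi(q))=2\tau\sigma(q)$.

**Corollary 3.4.** *Let $g\in C$.*

(a) *If $\varphi$ is odd and nondecreasing, then $\varphi(g)\in C$. If also $g\in C_1$ and $\varphi(1)=1$, then $\varphi(g)\in C_1$. If $g\ne0$, then $\operatorname{sign}g\in C_1$.*

(b) *If $\hat\sigma(g)>0$ for every nonnull slack $\sigma$, and $g'\in C$, then $Tg-g'\in C$ for all sufficiently large $T$.*

*Proof.* By Lemma 3.3, $C$ is described by the inequalities $\hat\sigma(g)\ge0$ for the nonnull slacks, together with equations of the form $g_i=\pm g_j$. Among these equations are those saying that all entries for $c_{v,K_v+1}$ have a common value $\tau$ and all entries for $c_{v,0}$ have the value $-\tau$. (The description forces all entries into $[-\tau,\tau]$, so it is also correct for $\tau=0$.) The set $C_1$ is the section $\tau=1$.

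An odd nondecreasing function preserves each condition in this description, which gives (a). For (b), the equations hold at $Tg-g'$ for every $T$, and the inequalities hold for large $T$. ∎

### 3.3. *Problem Reduction*

Call $q\in R$ *decisive* if all its thresholds are $0$ or $1$. We show that any decisive point suffices to solve the problem. The separation of tied edges into bipartite and nonbipartite parts has precedents for unit capacities in [17, 18].

**Theorem 3.5.** *Let $q=(x,c,w)\in R$ be decisive.*

(a) *If $E_1=E$, then $x$ is the incidence vector of a stable matching.*

(b) *For arbitrary $E_1$, a stable matching exists if and only if $(x',c,w)\in R$ for some integral $x'$. Finding such an $x'$ is a degree-constrained subgraph problem.*

*Proof.* If $E_1=E$, Lemma 3.2(b) shows that $x$ is integral. So (a) follows from Lemma 3.1.

For (b), fix $c$ and $w$. Then (2) and (5) are integer bounds on the individual $x'_e$. If $c_{v,k}=0$, inequality (3) follows from (2). If $c_{v,k}=1$ with $k\le K_v$, then (2) excludes the edges of rank greater than $k$, and (3) says that $x'(\delta(v))\ge b_v$. So the problem has the stated form. By Lemma 3.1, any solution is a stable matching.

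Conversely, let $\mu$ be stable. Put $z_e=h_e^*(w_{v,e}-s_{v,e})$, so that $(z,c,w)\in R$ by Lemma 3.3. Let $H$ be the graph formed by the edges with $0<z_e<1$. It suffices to replace $z$ on each component of $H$ by a $0$–$1$ vector with the same degrees.

If $e$ is an edge of $H$ at $v$, then $0<h_e^*<1$, $s_{v,e}=0$, and $t_{v,e}=w_{v,e}=1$. Thus all edges of $H$ at $v$ have the same rank $k_v$, namely the least $k$ with $c_{v,k}=1$. Moreover $z(\delta(v))=b_v$. In particular the degrees of $z$ in $H$ are integers, and total unimodularity settles the bipartite components.

Let $D$ be a nonbipartite component. For each edge $e=uv$ of $D$, (9) gives $s_{u,e}+t_{v,e}=s_{v,e}+t_{u,e}=1$ throughout $R$. Evaluating these equations at $q(\mu)$ yields

$$\operatorname{sign}(p_u(\mu)-k_u)=-\operatorname{sign}(p_v(\mu)-k_v).$$

Since $D$ is connected and contains an odd cycle, $p_v(\mu)=k_v$ for every vertex $v$ of $D$. Hence $q(\mu)$ and $q$ have the same values $c_{v,k}$ at these vertices. Since $w_{v,e}=c_{v,j(v,e)}$ on $R$, they also have the same values $w_{v,e}$.

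Let $v$ be a vertex of $D$, and let $e\in\delta(v)$ lie outside $H$. Either $h_e^*\in\{0,1\}$, or $w_{v,e}=s_{v,e}$ at $q$. By (9) in the first case and (2) in the second, $\chi^\mu_e=z_e$. Both $\chi^\mu$ and $z$ have degree $b_v$ at $v$. So the restriction of $\chi^\mu$ to the edges of $D$ is the required replacement. ∎

**Corollary 3.6.** *Let $q=(x,c,w)\in R$. If a stable matching exists, then there is one all of whose edges satisfy $s_{v,e}\le\frac12\le w_{v,e}$ at both ends.*

*Proof.* Let $\mu$ be stable. For large $T$, the vector $\operatorname{sign}(T\xi(q)+\xi(q(\mu)))\in C_1$ has no zero entry. It defines a decisive point in which the thresholds of $q$ above $\frac12$ become $1$ and those below $\frac12$ become $0$. Apply Theorem 3.5(b) to this point. By (2), each edge of the resulting matching has $s_{v,e}=0$ and $w_{v,e}=1$ at that point. ∎

In the classical case, Abeledo and Blum [1, Corollary 3.12] place each partner between the best and the worst partner in the support of $x$. Corollary 3.6 places it between the two medians of $x$.

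## 4. THE ALGORITHM

The program has two groups of variables: a point $q\in R$, and a pair $(y,\tau)$ with $\tau\ge0$ and $y\in\tau R$. Write

$$\xi_i=2\alpha_i(q)-1,\qquad g_i=2\alpha_i(y)-\tau.$$

Let $\sigma(y,\tau)$ be the slack $\sigma$ evaluated at $y$, with its constant term multiplied by $\tau$. The program is

$$\min\quad 6n^2\sum_\sigma\bigl(4-2\sigma(y,\tau)\bigr)^+\;+\;\sum_{i=1}^n\max\{1,|g_i-\xi_i|\}\;+\;\sum_{i=1}^n2^{-i}\alpha_i(q).\tag{P}$$

The first sum runs over all slacks, in their original form. So writing down (P) requires no knowledge of $q^*$ or of which slacks are null.

The first sum pushes $y$ into the relative interior. The second fixes $\xi_i$ wherever $|g_i|$ is large, but leaves it free wherever $g_i=0$. The third resolves the remaining freedom.

We first bound the size. The use of sorting networks in the proof follows Goemans [10].

**Lemma 4.1.** *Program* (P) *can be written as a linear program of size $O(\sum_vd_v\log 2b_v)$ with integer data of magnitude $O(|E|^2)$.*

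*Proof.* Each term of the first two sums requires one variable and at most three inequalities. The third sum is $a_1$, where $a_{n+1}=0$ and $2a_i=\alpha_i(q)+a_{i+1}$.

A linear formulation of $R$ gives one of $y\in\tau R$ when its constants are multiplied by $\tau$. For $\tau=0$, constraints (1) and (2) force $y=0$. It thus remains to express (3), given (1) and (2). In the classical case, the equations $t_{v,e}=s_{v,e}+x_e$ do so. For the general case, fix $v$, omit it from the notation, and list its $d$ edges in nondecreasing order of rank.

*A network that sorts $w$.* Cut the list into consecutive groups of $b$ positions, the last possibly shorter. From left to right, sort the union of each two consecutive groups into nondecreasing order. If there is only one group, sort it. Since $m$ numbers can be sorted by a network of $O(m\log m)$ comparators [3], this takes $O(d\log2b)$ comparators.

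This network sorts every $0$–$1$ vector that has at most $b$ ones before its last zero. Indeed, these ones fit in one group, so they are carried forward, leaving only zeros behind. The first step that includes the last zero then completes the sorting.

Let $q\in R$ and $\theta\in[0,1)$. If $e$ precedes $f$ and $w_f\le\theta<w_e$, then $t_e\le t_f\le\theta<w_e$. By Lemma 3.2(b) and (c), there are at most $b$ such edges $e$. So the network sorts the indicator vector of $\{e:w_e>\theta\}$ for every $\theta$. Comparators commute with nondecreasing functions, and hence the network sorts $w$.

*Linear constraints.* Replace each comparator with inputs $\beta,\gamma$ by output variables $\beta',\gamma'$ satisfying

$$\beta'+\gamma'=\beta+\gamma,\qquad\beta'\le\beta,\qquad\beta'\le\gamma.$$

Require the final outputs to satisfy $o_1\le\dots\le o_d$, and put $O_j=o_1+\dots+o_j$. A relaxed comparator cannot increase the sum of a concave function of the entries. Therefore, for every $\theta$,

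$$\sum_e\min\{w_e,\theta\}\ \ge\ \sum_i\min\{o_i,\theta\}=\min_{0\le j\le d}\bigl(O_j+(d-j)\theta\bigr),\tag{10}$$

with equality when the comparators are exact.

Let $n_k$ be the number of edges of rank at most $k$, and let $D_k=\sum_{r(e)\le k}(w_e-x_e)$. Since $w_e\ge c_k$ when $r(e)>k$, inequality (3) is equivalent to

$$\sum_e\min\{w_e,c_k\}\ge D_k+(b+d-n_k)c_k.$$

By (10), it is implied by

$$O_j\ge L_k(j):=D_k+(b+j-n_k)c_k\qquad(0\le j\le d,\ 0\le k\le K).\tag{11}$$

Conversely, every point of $R$ satisfies (11) when the comparators are exact.

*Only two values of $k$ are needed for each $j$.* By (2),

$$(b+j-n_k)(c_k-c_{k-1})\le L_k(j)-L_{k-1}(j)\le(b+j-n_{k-1})(c_k-c_{k-1}).$$

Let $\kappa$ be the largest index with $n_\kappa\le b+j$. Then $L_k(j)$ is nondecreasing up to $k=\kappa$ and nonincreasing from $k=\kappa+1$ on. So it suffices to impose (11) for $k=\kappa$ and $k=\min\{\kappa+1,K\}$. With $O_j$ and $D_k$ defined by recurrences, these constraints have size $O(d)$. ∎

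If $R\ne\varnothing$, then $2\sigma(y,\tau)=\hat\sigma(g)$. So the objective of (P) depends only on the pair $(g,\xi)$, which ranges over $C\times C_1$. Write it as $\Psi(g,\xi)+\pi(\xi)$, where $\pi$ is the third sum. We use three properties:

- $\Psi$ is a nonnegative integer at integral pairs;
- $\pi$ is affine and $0\le\pi<1$;
- $\pi$ is injective on $\{-1,1\}^n$.

For $0<\lambda<1$ define

$$\varphi_\lambda(a)=\Bigl\lfloor\frac{a+\lambda}2\Bigr\rfloor+\Bigl\lceil\frac{a-\lambda}2\Bigr\rceil.$$

This function is odd, nondecreasing, and integer valued. It fixes the integers and satisfies $\varphi_\lambda(a+2)=\varphi_\lambda(a)+2$. On $[0,1]$ it is the indicator of $a>\lambda$. Hence $\int_0^1\varphi_\lambda(a)\,d\lambda=a$ for every real $a$.

**Lemma 4.2.** *Every pair in $C\times C_1$ is a convex combination of integral pairs in $C\times C_1$ in such a way that its value of $\Psi$ is the same combination of their values.*

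*Proof.* Put $g^\lambda=\varphi_\lambda(g)$ and $\xi^\lambda_i=\varphi_\lambda(\xi_i+1)-1$. The function $a\mapsto\varphi_\lambda(a+1)-1$ is also odd and nondecreasing, and it fixes $1$. By Corollary 3.4(a), $(g^\lambda,\xi^\lambda)\in C\times C_1$. These pairs are integral, they take finitely many values, and their average over $\lambda$ is $(g,\xi)$.

The properties of $\varphi_\lambda$ show that each of the relations

$$g_i\pm g_j\ge4,\qquad g_i-\xi_i\ge1,\qquad g_i-\xi_i\ge-1,$$

and each relation obtained by replacing $\ge$ with $\le$, passes from $(g,\xi)$ to $(g^\lambda,\xi^\lambda)$. So the argument of each term of $\Psi$ stays in a closed interval on which that term is affine. Averaging over $\lambda$ proves the claim. ∎

We can now prove the main result.

**Theorem 4.3.** *If a stable matching exists, then* (P) *has an optimal solution, and $q$ is decisive in every optimal solution. All optimal solutions have the same thresholds of $q$.*

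*Proof.* Let $\mu$ be stable, and put $\eta=\xi(q(\mu))\in C_1\cap\{-1,1\}^n$. The program is feasible and bounded below, so it has an optimum. By Lemma 4.2, every optimal pair is a convex combination of integral optimal pairs.

Let $(g,\xi)$ be an integral optimal pair. We show that $\xi\in\{-1,1\}^n$.

*Step 1: $(g,\xi)$ minimizes $\Psi$ on $C\times C_1$.* Otherwise, Lemma 4.2 gives an integral pair at which $\Psi$ is smaller by at least $1$. Since $0\le\pi<1$, this contradicts optimality.

*Step 2: $\hat\sigma(g)\ge4$ for every nonnull slack $\sigma$.* The null slacks contribute a constant $\Psi_0$ to $\Psi$. Apply to $\xi(q^*)$ an odd nondecreasing function that sends the distinct positive values of $|\xi_i(q^*)|$, in order, to $4,8,12,\dots$. The resulting vector $g'$ lies in $C$ and satisfies $|g_i'|\le4n$. Nonnull slacks are positive at $q^*$, so $\hat\sigma(g')\ge4$ for all of them. Hence

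$$\Psi(g,\xi)\le\Psi(g',\xi)\le\Psi_0+n(4n+1)<\Psi_0+6n^2.$$

As $g$ is integral, a nonnull slack with $\hat\sigma(g)<4$ would contribute at least $6n^2$. So there is none.

The slacks $c_{v,k}-c_{v,k-1}$ at a vertex sum to $1$, so some slack is nonnull. In particular, every vector satisfying the inequalities of Step 2 is nonzero.

*Step 3: $g$ can be replaced by a vector with even entries.* Put $f(a)=\max\{1,|a|-1\}$. For $|\zeta|\le1$,

$$\max\{1,|a-\zeta|\}\ge f(a).\tag{12}$$

Equality holds for $\zeta=\operatorname{sign}a$. If $|a|\ge2$, it holds only for this $\zeta$. If $a=0$, it holds for all $\zeta$. Since $\operatorname{sign}g\in C_1$, Steps 1 and 2 imply

$$\min\Psi=\Psi_0+\sum_if(g_i),\qquad \xi_i=\operatorname{sign}g_i\ \text{ whenever }|g_i|\ge2.$$

Let $\bar g=2\varphi_{3/4}(g/2)$ and $\tilde g=2\varphi_{1/4}(g/2)$. Both vectors lie in $C$. They agree with $g$ at its even entries, and they move each odd entry to its two even neighbors. The odd nondecreasing maps that define them commute with adding $4$, so both vectors satisfy the inequalities of Step 2.

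The function $f$ is affine between consecutive even integers. Hence $\min\Psi$ is the average of $\Psi(\bar g,\operatorname{sign}\bar g)$ and $\Psi(\tilde g,\operatorname{sign}\tilde g)$, and both of these values equal $\min\Psi$. By (12), the pair $(\bar g,\xi')$ therefore minimizes $\Psi$ for every $\xi'$ in

$$F=\{\xi'\in C_1:\ \xi'_i=\operatorname{sign}\bar g_i\text{ whenever }\bar g_i\ne0\}.$$

We have $\bar g_i=0$ when $|g_i|\le1$, and otherwise $\bar g_i$ has the sign of $g_i$. So $\xi\in F$. By optimality, $\xi$ minimizes $\pi$ on $F$.

*Step 4: $\xi$ has no zero entry.* By Corollary 3.4(b), both vectors $T\bar g+2\xi\pm\eta$ lie in $C$ for a sufficiently large integer $T\ge2$. Their entries are odd. Hence the vectors

$$\xi^\pm=\operatorname{sign}(T\bar g+2\xi\pm\eta)$$

belong to $F\cap\{-1,1\}^n$. If $\bar g_i\ne0$ or $\xi_i\ne0$, then $\xi_i^+=\xi_i^-=\xi_i$. Otherwise $\xi_i^\pm=\pm\eta_i$. Thus $\xi=\frac12(\xi^++\xi^-)$.

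Since $\xi$ minimizes the affine function $\pi$ on $F$, we have $\pi(\xi^+)=\pi(\xi^-)$. Injectivity gives $\xi^+=\xi^-=\xi$, so $\xi\in\{-1,1\}^n$.

Finally, by Step 1 all integral optimal pairs have the same value of $\Psi$. They therefore have the same value of $\pi$, and hence the same $\xi$. Every optimal pair is a convex combination of these, so it has that $\xi$ too. ∎

**The Algorithm.**

1. Solve (P).
2. If (P) is infeasible, or its optimal point $q=(x,c,w)$ is not decisive, report that there is no stable matching.
3. Otherwise, if $E_1=E$, output $x$.
4. Otherwise, solve the degree-constrained subgraph problem of Theorem 3.5(b). Output its solution, or report that there is no stable matching if it has none.

**Theorem 4.4.** *The algorithm finds a stable matching or correctly reports that none exists. It solves one linear program, of size $O(\sum_vd_v\log2b_v)$, and, only if $E_1\ne E$, at most one degree-constrained subgraph problem.*

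*In the classical case the program has size $O(|E|)$, and if a stable matching exists, then the vector $x$ of every optimal solution is the incidence vector of one.*

*Proof.* Theorem 4.3 justifies step 2, and Theorem 3.5 justifies steps 3 and 4. Lemma 4.1 gives the size. ∎

If $E_1=\varnothing$, all capacities are $1$, and every vertex ties all its edges, then the stable matchings are exactly the perfect matchings of $G$. This is the kind of problem left to step 4.

We close with the compact counterpart of the feasibility theorems of [16, 23].

**Corollary 4.5.** *Suppose that $E_1=E$. There is an explicit linear system of size $O(\sum_vd_v\log2b_v)$, with integer data of magnitude $O(|E|^2)$, that is feasible if and only if a stable matching exists. In each of its solutions, $x$ is the incidence vector of a stable matching.*

*Proof.* Write (P) as in Lemma 4.1. Let $S$ consist of its constraints, the constraints of its dual, and the equality of the two objectives. The solutions of $S$ project onto the optimal solutions of (P). Consider the program

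$$\max\Bigl\{\sum_i\beta_i:\ S\text{ holds},\ \ \beta_i\le\alpha_i(q),\ \ \beta_i\le1-\alpha_i(q)\ \text{ for all }i\Bigr\}.\tag{13}$$

If $S$ is feasible, the value of (13) is finite and nonnegative. It is zero exactly when $q$ is decisive in every solution of $S$.

Append to $S$ the dual constraints of (13), together with the requirement that its dual objective be at most zero. By duality, the resulting system is feasible exactly when (P) has optimal solutions and $q$ is decisive in all of them. Theorems 4.3 and 3.5(a) now give both assertions. Each dualization multiplies the size by a constant and introduces no larger coefficients. ∎
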